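# On geodesics that never gain symmetry: the (4,7) structure among nilpotent groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Carnot group with growth vector $(4,7)$ studied by Hrdina, Návrat and Zalabová, no geodesic from the origin leaves the fixed-point set of a rotation and then returns to it. We ask which nilpotent groups share this property. Let a compact connected Lie group $K$ with no quotient $U(1)$ or $SU(2)$ act by isometric automorphisms on a simply connected nilpotent sub-Riemannian Lie group. We prove that the property holds for all tame geodesics (analytic geodesics, shortest paths and axes of symmetries) exactly when the sum of the non-trivial irreducible $K$-submodules of the Lie algebra is abelian. All geodesics are tame in the Riemannian case and in Carnot groups of step at most three. Neither excluded quotient can be allowed. We also classify the geodesically convex subsets of the $(4,7)$ group.

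*MSC 2020:* 53C17, 53C22, 22E25.

## 1. Introduction

Fixed points of symmetries are a standard source of distinguished points on geodesics. Suppose that a geodesic from the origin arrives at a point fixed by an isotropy symmetry which does not fix the geodesic itself. We then say that the geodesic *gains symmetry*. Two different geodesics of equal length meet at such a point. In the Heisenberg group and in the free group with growth vector $(3,6)$, this mechanism produces the whole cut locus, [1, 12]. This paper concerns the groups in which it never operates.

The motivation comes from [6], where Hrdina, Návrat and Zalabová study the nilpotent approximation $N$ of a planar robot. It has growth vector $(4,7)$ and carries an action of $SO(3)$. They prove a dichotomy: a geodesic from the origin either stays in the fixed-point set or never meets it again. Návrat and Zalabová extended this to growth vectors $(n+1,2n+1)$, [13, Lemma 3.2]. Both proofs integrate the geodesic equations and estimate a trigonometric function. We ask which feature of $N$ is responsible, and which other nilpotent groups behave in the same way.

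In Section 2, we consider a simply connected nilpotent group of any step, with a left-invariant sub-Riemannian structure and a compact group $K$ of isometric automorphisms. We split its Lie algebra as $\mathfrak h\oplus\mathfrak m$ into the fixed part and its invariant complement, and we study the weights of brackets in $\mathfrak m$.

In Section 3, we show that no tame geodesic gains symmetry if $[\mathfrak m,\mathfrak m]=0$. Tame geodesics include all normal geodesics and all shortest paths. The proof is a short positivity argument, related to those by which Bravo-Doddoli excludes periodic normal geodesics in jet spaces, [3], and Le Donne and Paddeu exclude normal loops in Carnot groups, [8]. The converse is the main point. The geodesic equations cannot be integrated in this generality, and shortest paths need not detect the brackets in $\mathfrak m$. Instead, we compose a central translation with a rotation through a small angle and minimize the displacement. Obtaining invariant geodesics in this way is classical, see [5].

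Section 4 contains the main results. Assume that $K$ is connected and has no quotient $U(1)$ or $SU(2)$. Theorem 1 says that the dichotomy for tame geodesics is then equivalent to $[\mathfrak m,\mathfrak m]=0$. In particular, the dichotomy singles out $N$ among the $(4,7)$ Carnot groups with $SO(3)$ symmetry.

The dichotomy makes the fixed groups in $N$ geodesically convex. Theorem 2 shows that, apart from pieces of geodesics and of Euclidean leaves, their cosets are the only convex sets. This extends the theorem of Monti and Rickly on the Heisenberg group, [11], and uses the known cut locus of $N$, [9, 10, 13].

## 2. Nilpotent groups and their symmetries

Let $G$ be a connected, simply connected nilpotent Lie group with identity $o$ and Lie algebra $\mathfrak g$. A subspace $\mathcal D$ that generates $\mathfrak g$, together with a scalar product on it, defines a left-invariant distance $d$. Closed balls are compact, and any two points are joined by a shortest path, [1]. The Riemannian case $\mathcal D=\mathfrak g$ is allowed.

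Let a compact Lie group $K$ act on $G$, not necessarily faithfully, by automorphisms preserving $\mathcal D$ and its scalar product. We extend the scalar product $K$-invariantly to $\mathfrak g$. Denote by $\mathfrak h$ the subalgebra of fixed vectors and by $\mathfrak m=\mathfrak h^\perp$ the sum of the non-trivial irreducible submodules. Then
$$[\mathfrak h,\mathfrak m]\subset\mathfrak m,\qquad \mathcal D=(\mathcal D\cap\mathfrak h)\oplus(\mathcal D\cap\mathfrak m).$$

The model example is $N=\mathbb R\times\mathbb R^3\times\mathbb R^3$, with coordinates $(x,\ell,y)$ and orthonormal frame
$$N_0=\partial_x-\tfrac12\sum_i\ell_i\partial_{y_i},\qquad N_i=\partial_{\ell_i}+\tfrac x2\partial_{y_i},\quad i=1,2,3.$$
Each $R\in O(3)$ acts by $(x,\ell,y)\mapsto(x,R\ell,Ry)$. For both $SO(3)$ and $O(3)$, the space $\mathfrak m$ is spanned by $N_i$ and $[N_0,N_i]=\partial_{y_i}$, $i=1,2,3$, so it is abelian.

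We shall often use the following assumption.

**(K)** *The group $K$ is connected and has no quotient isomorphic to $U(1)$ or $SU(2)$.*

It holds for $SO(n)$ with $n\ge3$, and for every compact connected simple group except $SU(2)$. It implies that $K$ is semisimple.

Assume (K), and fix a maximal torus and simple roots. A tensor product $E_1\otimes\dots\otimes E_s$ of complex $K$-modules is graded by *multiweights* $\beta=(\beta_1,\dots,\beta_s)$, where $\beta_j$ is a weight of $E_j$. We write $w_\beta$ for the components of a tensor $w$, and put $|\beta|=\sum_j\beta_j$.

**Lemma 1.** *Assume (K). Let $E_1,\dots,E_s$ be irreducible, at least two of them non-trivial, and let $W\ne0$ be a submodule of their tensor product. Then there are $w\in W$, $\beta$ and $j$ such that $w_\beta\neq0$ and $\beta_j\notin\mathbb Q|\beta|$.*

*Proof.* Suppose not, and let $E_1,E_2$ be non-trivial. Denote by $\mu_j$ the highest weight of $E_j$, and by $e_\alpha,f_\alpha$ the raising and lowering operators of a simple root $\alpha$. Take a highest weight vector $w\in W$, of weight $\chi$. The components of $e_\alpha w=0$ read
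$$e_\alpha^{(j)}w_\beta=-\sum_{l\ne j}e_\alpha^{(l)}w_{\beta+\alpha^{(j)}-\alpha^{(l)}},\tag{1}$$
where superscripts indicate the factor.

Choose $\beta$ with $w_\beta\ne0$ and $\beta_j$ maximal. The right side of (1) then vanishes for all $\alpha$, so $\beta_j=\mu_j$. Hence $\mu_j\in\mathbb Q\chi$ for every $j$, and $\chi\ne0$.

Suppose first that no simple root lies in $\mathbb Q\chi$. If $w_\beta\ne0$, then $\beta_j+\alpha\notin\mathbb Q\chi$, so the right side of (1) vanishes. Thus $w$ is a product of highest weight vectors. Choose a simple root with $\langle\mu_1,\alpha\rangle>0$. Then $f_\alpha w$ has a non-zero component of multiweight $(\mu_1-\alpha,\mu_2,\dots,\mu_s)$. This gives $0\ne\mu_2\in\mathbb Q(\chi-\alpha)\cap\mathbb Q\chi$, and so $\alpha\in\mathbb Q\chi$, a contradiction.

Suppose next that $\chi$ is a multiple of a simple root $\alpha$. Since $\chi$ is dominant, $\alpha$ is orthogonal to all other simple roots. It therefore belongs to an ideal $\mathfrak{su}(2)$, and the remaining simple ideals act trivially on every $E_j$. By (K), the group acts on $\bigoplus E_j$ through $SO(3)$.

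Each $E_j$ then has a zero weight line $\mathbb Ca_j$, and $W$ contains a non-zero vector of weight zero. By our supposition, this vector is a multiple of $a_1\otimes\dots\otimes a_s$. Applying $e_\alpha f_\alpha$ gives a vector of $W$ with the non-zero component
$$e_\alpha a_1\otimes f_\alpha a_2\otimes a_3\otimes\dots\otimes a_s .$$
Its multiweight is $(\alpha,-\alpha,0,\dots,0)$, again a contradiction. ∎

Suppose now that $[\mathfrak m,\mathfrak m]\ne0$. Let $s\ge2$ be the greatest length of a non-zero iterated bracket of elements of $\mathfrak g$, with any bracketing, that has at least two entries in $\mathfrak m$. Let $\mathfrak m_p$ be the span of the iterated brackets of length at least $p$ with at least one entry in $\mathfrak m$. These spaces are $K$-invariant, and
$$[\mathfrak m_p,\mathfrak m_q]\ \text{ is zero for } p+q>s\ \text{ and central for } p+q=s.\tag{2}$$

**Proposition 1.** *Assume (K) and $[\mathfrak m,\mathfrak m]\neq0$. There is a circle in $K$, acting by $k_t=e^{tX}$ with $t\in\mathbb R/2\pi\mathbb Z$, and there are $P\in\mathfrak m_p^{\mathbb C}$ and $Q\in\mathfrak m_q^{\mathbb C}$ with $p\le q$ and $p+q=s$, such that*
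$$XP=i\nu P,\qquad XQ=-i\nu Q,\qquad \nu\ne0,\qquad [P,Q]\ne0.$$

*Proof.* A bracket realizing $s$ gives a non-zero equivariant map $\Phi:E_1\otimes\dots\otimes E_s\to\mathfrak g^{\mathbb C}$. Here the $E_j\subset\mathfrak g^{\mathbb C}$ are irreducible, and two of them lie in $\mathfrak m^{\mathbb C}$.

Apply Lemma 1 to $W=(\ker\Phi)^\perp$. We obtain a non-zero bracket of $s$ weight vectors whose weights satisfy $\beta_j\notin\mathbb Q|\beta|$ for some $j$. Choose a circle in the torus on which $|\beta|$ is trivial and $\beta_j$ is not. From now on, weights refer to this circle.

Consider any iterated bracket of total weight zero that has an entry of non-zero weight. We claim that it is a sum of brackets $[P,Q]$ in the same entries, with $P$ and $Q$ of non-zero weight. Write it as $[A,B]$. If $A$ has non-zero weight, we are done. Otherwise we may assume that $A$ contains an entry of non-zero weight. By induction on length, $A$ is a sum of brackets $[A',A'']$ of the required form, and
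$$[[A',A''],B]=[[A',B],A'']+[A',[A'',B]]$$
proves the claim.

For our bracket, one of the terms $[P,Q]$ is non-zero. Both $P$ and $Q$ have an entry of non-zero weight, and such entries lie in $\mathfrak m^{\mathbb C}$. ∎

## 3. Geodesics and axes

By a *geodesic* we mean a horizontal curve of constant speed that is a shortest path near each instant.

Consider an isometry $\phi(z)=g\,k(z)$ with $g\in G$ and $k\in K$. An *axis* of $\phi$ is a horizontal curve $\gamma:\mathbb R\to G$ of constant speed $\inf_z d(z,\phi(z))$ such that $\gamma(t+1)=\phi(\gamma(t))$. Every arc $\gamma|_{[t,t+1]}$ is then a shortest path, so axes are geodesics.

**Definition 1.** A geodesic is *tame* if it is real-analytic, or a shortest path, or an arc of an axis. A geodesic with $\gamma(0)=o$ *gains symmetry* if, for some $T>0$, some $k\in K$ fixes $\gamma(T)$ but not every point of $\gamma([0,T])$.

Normal geodesics are analytic, hence tame. An analytic geodesic gains no symmetry exactly when the stabilizer of $\gamma(t)$ is the same for all $t>0$.

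**Lemma 2.** *If $\mathcal D+[\mathcal D,\mathcal D]=\mathfrak g$, or if $G$ is a Carnot group of step three, then every geodesic is analytic.*

*Proof.* This is known, and we recall the argument. In the first case, the Goh condition shows that every shortest path is normal, [1, Chapter 12].

In the second case, consider a shortest path that is not normal, with control $u$. The Goh condition gives a non-zero covector $\lambda$ on the third layer with $\lambda([u(t),\mathfrak g_2])=0$, where $\mathfrak g_2$ is the second layer. Thus $u$ takes values in a proper subspace of $\mathcal D$, and the path lies in a coset of a Carnot subgroup of smaller rank. Induction on the rank completes the proof; compare [7, Section 6]. ∎

**Proposition 2.** *Let $K$ be any compact Lie group. If $[\mathfrak m,\mathfrak m]=0$, then no tame geodesic gains symmetry.*

*Proof.* Here $\mathfrak m$ is an abelian ideal. Write a horizontal curve as $\gamma(t)=\exp(a(t))h(t)$, with $a(t)\in\mathfrak m$ and $h(t)\in\exp\mathfrak h$. Its control splits orthogonally as $u+v$, where $u\in\mathcal D\cap\mathfrak h$ and $v\in\mathcal D\cap\mathfrak m$, and
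$$h^{-1}\dot h=u,\qquad \dot a=B(t)v,\qquad B(t)=\mathrm{Ad}_{h(t)}|_{\mathcal D\cap\mathfrak m}.$$
The maps $B(t)$ commute with $K$, and $v$ can be varied freely without changing $h$. We claim that on every tame geodesic
$$v(t)=B(t)^*\mu\quad\text{for a constant }\mu\in\mathfrak m.\tag{3}$$

A shortest path minimizes the energy. So $v$ has the least $L^2$ norm among the controls with the given value of $\int Bv$, which implies (3). On an analytic geodesic, (3) holds on a short arc and extends by analyticity.

Let $\gamma$ be an axis of $\phi(z)=\exp(a_1)h_1k(z)$, and put $\Lambda=\mathrm{Ad}_{h_1}\circ k$ on $\mathfrak m$. Then $\phi(\exp(a)h)=\exp(a_1+\Lambda a)h_1h$. The arc $\gamma|_{[0,1]}$ minimizes the energy among all curves joining a point to its image. Since $a(0)$ may be varied too, $v$ has the least norm subject to
$$\int_0^1Bv\in a_1+\operatorname{im}(\Lambda-1).$$
Hence (3) holds on $[0,1]$ with $\Lambda^*\mu=\mu$. The relations $v(t+1)=kv(t)$ and $B(t+1)=\Lambda B(t)k^{-1}$ extend it to $\mathbb R$.

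Finally, let $\gamma(0)=o$, and let $k\in K$ be any element fixing $\gamma(T)$. By (3),
$$\int_0^T|kv-v|^2\,dt=\int_0^T\langle k\mu-\mu,\,B(kv-v)\rangle\,dt=\langle k\mu-\mu,\;ka(T)-a(T)\rangle=0 .$$
So $k\gamma$ and $\gamma$ have the same control on $[0,T]$, and they coincide there. ∎

**Remark 1.** For $N$, this recovers [6, Theorem 1] without estimates. The proof given there rests on the positivity of $f(\tau)=\tau^2+\tau\sin\tau+4\cos\tau-4$. In fact, $\frac14(\tau-\sin\tau)f(\tau)$ is the Gram determinant of $1,\cos,\sin$ on $[0,\tau]$.

We turn to the converse. The first step shows that small rotations about suitable points can imitate a central translation.

**Lemma 3.** *In the situation of Proposition 1, let $\Sigma$ be the set of limits of sequences $z_j^{-1}k_{2\pi/n_j}(z_j)$, where $z_j\in G$ and the integers $n_j$ tend to infinity. Then $\Sigma$ contains a central element, different from $o$, that is fixed by every $k_t$.*

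*Proof.* The set $\Sigma$ is closed. It is invariant under conjugation, since $z_j$ may be replaced by $z_jg$. Write $\tau=2\pi/n$.

Let $p=q$. The sesquilinear map $(\zeta,\zeta')\mapsto[\zeta,\bar\zeta']$ is non-zero on the span of $P$ and $\bar Q$. By polarization, this span contains $\zeta$ with $[\zeta,\bar\zeta]\ne0$. Put $Y=\zeta+\bar\zeta$. Then $[Y,XY]=-2i\nu[\zeta,\bar\zeta]$ is non-zero, central and annihilated by $X$. For $z=\exp(Y/\sqrt\tau)$, property (2) gives
$$z^{-1}k_\tau(z)=\exp\Big(\frac{k_\tau Y-Y}{\sqrt\tau}-\frac{[Y,k_\tau Y]}{2\tau}\Big)\longrightarrow\exp\big(-\tfrac12[Y,XY]\big).$$

Let $p<q$. Then $\mathfrak m_q$ is abelian. Taking $z=\exp(Z/\tau)$ shows that $\exp(XZ)\in\Sigma$ for every $Z\in\mathfrak m_q$. Replacing $Q$ by $iQ$ if necessary, assume that $\operatorname{Im}[P,Q]\ne0$, and put $Y=P+\bar P$, $Z=Q+\bar Q$.

By (2), conjugating $\exp(XZ/R)$ by $\exp(RY)$ gives $\exp(XZ/R+[Y,XZ])$. Letting $R\to\infty$, we obtain $\exp[Y,XZ]\in\Sigma$. Moreover,
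$$[Y,XZ]=2\nu\operatorname{Im}[P,Q]+XZ',\qquad Z'=\operatorname{Re}[P,\bar Q].$$
The vector $Z'$ is central. Multiplying each $z_j$ by $\exp(-Z'/\tau_j)$ therefore removes the term $XZ'$ from the limit. So $\exp(2\nu\operatorname{Im}[P,Q])\in\Sigma$ is the required element. ∎

**Proposition 3.** *Assume (K) and $[\mathfrak m,\mathfrak m]\ne0$. Then there are a circle in $K$, an axis $\gamma$ with $\gamma(0)=o$, and an integer $n\ge2$ such that the circle fixes all points $\gamma(jn)$, $j\in\mathbb Z$, but does not fix $\gamma(1)$.*

*Proof.* Let $c^{-1}$ be the element found in Lemma 3. There are $n\ge2$ and $z_0\in G$ such that, with $k=k_{2\pi/n}$, the point $g_0=z_0^{-1}k(z_0)c$ satisfies $d(o,g_0)<d(o,c)$. Put
$$\Pi(g)=g\,k(g)\cdots k^{n-1}(g),\qquad S=\{g\in G:\Pi(g)=c^n\}.$$
The set $S$ is closed, contains $g_0$, and does not contain $o$. We have $\Pi(z^{-1}gk(z))=z^{-1}\Pi(g)z$. Since $c$ is central, $S$ is invariant under all the maps $g\mapsto z^{-1}gk(z)$.

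Choose $g\in S$ nearest to $o$, and let $\phi(z)=gk(z)$. For every $z$,
$$d(z,\phi(z))=d(o,z^{-1}gk(z))\ge d(o,g).$$
Thus a shortest path from $o$ to $g$ extends to an axis $\gamma$ of $\phi$. The isometry $\phi^n$ is the translation by $c^n$, so $\gamma(jn)=c^{jn}$ is fixed by the circle.

If $k$ fixed $\gamma(1)=g$, we would have $g^n=c^n$. Roots in $G$ are unique, so $g=c$. This contradicts $d(o,g)\le d(o,g_0)<d(o,c)$. ∎

## 4. The dichotomy and convex sets

**Theorem 1.** *Let a compact Lie group $K$ satisfying (K) act by isometric automorphisms on a simply connected nilpotent Lie group with a left-invariant sub-Riemannian structure. The following are equivalent:*

1. *no tame geodesic gains symmetry;*
2. *$[\mathfrak m,\mathfrak m]=0$.*

*If $\mathcal D+[\mathcal D,\mathcal D]=\mathfrak g$, which includes all Riemannian metrics, or if the group is a Carnot group of step three, the word "tame" may be omitted.*

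*Proof.* Combine Propositions 2 and 3 with Lemma 2. ∎

In particular, property 1 does not depend on the choice of the $K$-invariant distribution and metric. We do not know whether tameness can always be omitted, nor whether the axis in Proposition 3 can always be chosen normal.

Let us specialize to rank four. The jet group $J^r(\mathbb R,\mathbb R^3)$, $r\ge0$, has the Lie algebra with basis $N_0$ and $\operatorname{ad}(N_0)^jN_i$, where $0\le j\le r$ and $i=1,2,3$. The basis vectors other than $N_0$ commute. The frame $N_0,\dots,N_3$ is orthonormal, and $SO(3)$ acts on the index $i$. For $r=1$ we get $N$.

**Corollary 1.** *Let $G$ be a Carnot group of rank four and any step, with a non-trivial action of $SO(3)$ by isometric automorphisms. No geodesic gains symmetry if and only if $G$, with its metric and action, is one of the groups $J^r(\mathbb R,\mathbb R^3)$. For growth vector $(4,7)$, the only such group is $N$.*

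*Proof.* As a module, $\mathcal D=\mathbb RN_0\oplus\mathbb R^3$. If no geodesic gains symmetry, then $\mathfrak m$ is abelian. Hence $\mathfrak g$ is spanned by $N_0$ and the spaces $\operatorname{ad}(N_0)^j\mathbb R^3$. These spaces lie in different layers, and by Schur's lemma each is zero or a copy of $\mathbb R^3$.

For the converse, it suffices to show that shortest paths in a jet group are analytic. In the proof of Proposition 2, we have $h(t)=\exp(x(t)N_0)$. If $x$ is constant, the path is a line by (3). Otherwise $B(t)^*\mu$, a polynomial in $x(t)$, vanishes identically only for $\mu=0$. Variations of $v$ then move the endpoint in all directions of $\mathfrak m$, and variations of $u$ change $x$. So the endpoint map is a submersion, and the path is normal. ∎

**Proposition 4.** *If a compact connected Lie group $K$ has a quotient $U(1)$ or $SU(2)$, then it acts by isometric automorphisms on a Carnot group of step two so that $[\mathfrak m,\mathfrak m]\ne0$ but no geodesic gains symmetry.*

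*Proof.* Using the quaternions, put $\mathfrak g=\operatorname{Im}\mathbb H\oplus\mathbb H\oplus\mathbb H$ with
$$[(\xi,b,c),(\xi',b',c')]=(0,0,\xi b'-\xi'b),\qquad \mathcal D=\{c=0\},$$
and the standard scalar product. A unit quaternion $\sigma$ acts by $(\sigma\xi\sigma^{-1},\sigma b,\sigma c)$. Let $K$ act through $SU(2)$ or through its subgroup $\{e^{it}\}$. In both cases, $\mathfrak m$ contains the non-commuting vectors $(j,0,0)$ and $(0,1,0)$.

A point fixed by some $\sigma\ne1$ has $b=c=0$, so it is also fixed by $-1$. Proposition 2 applies to the group $\{\pm1\}$. It shows that every geodesic from $o$ to this point lies in the Euclidean subgroup $\operatorname{Im}\mathbb H$. The geodesic is therefore a straight segment, and $\sigma$ fixes it. ∎

**Remark 2.** Shortest paths alone do not detect condition 2. Take the contact Carnot group with first layer $\mathbb C\oplus\mathbb C^3$ and frequencies $1$ and $\varepsilon\in(0,1)$, and let $SO(3)$ act on $\mathbb C^3$. The $\mathbb C^3$-coordinate of a geodesic is a complex multiple of a fixed vector. For vertical momentum $w\neq0$, this multiple first vanishes at time $2\pi/(\varepsilon|w|)$. The cut time is $2\pi/|w|$, [2], so no shortest path gains symmetry.

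Let us finally return to $N$. We call a set *convex* if it contains every shortest path between two of its points. For a subspace $U\subset\mathbb R^3$, put
$$N_U=\{(x,\ell,y):\ell,y\in U\}.$$
This is the fixed group of the orthogonal reflection in $U$, so it is convex by Proposition 2. If $U$ is a line, it is a Heisenberg group. The leaves of $\mathcal V=\langle N_1,N_2,N_3\rangle$ are also convex, and they are Euclidean, because their lines project isometrically to the $(x,\ell)$-space.

We use three known facts.

- **(a)** The control $(u_0,v)\in\mathbb R\oplus\mathbb R^3$ of a geodesic of $N$ satisfies
$$\dot u_0=-\langle w,v\rangle,\qquad \dot v=u_0w\tag{4}$$
for a constant $w\in\mathbb R^3$, [6, Section 3].
- **(b)** The cut points of $o$ and the abnormal geodesics from $o$ lie in $\{x=0\}$, [10, Theorem 1.2 and Proposition 2.3]. Hence a point with $x\ne0$ is reached by a unique shortest path, along which it is not conjugate, and this path depends analytically on the point, [1, Chapter 11].
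- **(c)** A convex subset of the Heisenberg group containing three points not on one geodesic is the whole group, [11].

**Theorem 2.** *Every non-empty convex set $C\subset N$ lies on a single geodesic, or is a Euclidean convex subset of a leaf of $\mathcal V$, or is a left coset of some $N_U$.*

*Proof.* If $x$ is constant on $C$, all shortest paths in $C$ are tangent to $\mathcal V$, and we are in the second case. So assume that $x$ is not constant. Following an idea of Cheeger and Gromoll, [4], choose a connected embedded analytic submanifold $M\subset C$ of the greatest possible dimension $m\ge1$. We may shrink $M$ freely.

*Step 1: shortest paths end inside $M$.* Fix $q\in C$. By (b), the unit terminal velocities of shortest paths from $q$ form an analytic vector field on $\{x\ne x(q)\}$. It is tangent to $M$. Otherwise its backward flow would sweep out a submanifold of dimension $m+1$ in $C$. Therefore:

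$(*)$ *If $q\in C$, $p\in M$ and $x(p)\ne x(q)$, then a terminal arc of the shortest path from $q$ to $p$ lies in $M$.*

Since geodesics are analytic, it follows that $x$ is not constant on any open subset of $M$. If $m=1$, shrink $M$ to a geodesic arc. By $(*)$, every point of $C$ lies on its continuation. From now on, let $m\ge2$.

*Step 2: the induced structure.* Regard $\mathcal D$ as a distribution on $N$. Shrink $M$ so that $\mathcal E=TM\cap\mathcal D$ and its Lie hull have constant rank. Locally, $M$ is the zero set of analytic functions. By $(*)$, the shortest path between nearby points of $M$ with different values of $x$ therefore lies entirely in $M$.

Such pairs are dense near the diagonal, so $\mathcal E$ is bracket generating by the Frobenius theorem. By continuity, the distance of $(M,\mathcal E)$ locally equals $d$. Thus normal geodesics of $(M,\mathcal E)$ are geodesics of $N$, and they satisfy (4).

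Shrink $M$ so that $dx|_{\mathcal E}$ never vanishes. Then $\mathcal U=TM\cap\mathcal V$ is a non-zero involutive distribution of codimension one in $\mathcal E$. We view each $\mathcal U_p$ as a subspace of $\mathbb R^3$. Let $Y$ be a unit section of $\mathcal E$ orthogonal to $\mathcal U$. For sections $Z$ of $\mathcal U$,
$$[Y,Z]\equiv dx(Y)\,[N_0,Z]\pmod{\mathcal D}.$$
Hence $Z\mapsto[Y,Z]$ induces an injection $\mathcal U_p\to T_pM/\mathcal E_p$.

Consider a normal geodesic of $M$ from $p$, with initial control $\xi$. Add to its initial covector a covector $\eta$ annihilating $\mathcal E_p$. By the Hamiltonian equations, $\xi$ is unchanged, while the initial derivative of the control changes by $J_\eta\xi\in\mathcal E_p$. Here $J_\eta$ is defined by $\langle J_\eta\xi,\xi'\rangle=\eta([\xi,\xi'])$, with both vectors extended to sections of $\mathcal E$. By the preceding paragraph, $J_\eta Y$ takes every value in $\mathcal U_p$, and
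$$J_\eta\xi=-\langle J_\eta Y,\xi\rangle\,Y\qquad\text{for }\xi\in\mathcal U_p.\tag{5}$$

*Step 3: $M$ is open in a coset.* Take $0\ne\xi\in\mathcal U_p$. By (4), the initial derivative of the control is a multiple of $N_0$ for every $\eta$. Comparison with (5) gives $Y=\pm N_0$, and we take $Y=N_0$.

By (5), we can also choose $\eta$ so that this derivative vanishes. The control is then constant by (4). So each leaf of $\mathcal U$, viewed inside a Euclidean leaf of $\mathcal V$, contains a segment in every tangent direction. Its second fundamental form vanishes, and $\mathcal U_p$ is locally constant along it.

Next take $\xi=N_0$. Equation (4) gives $v(t)=(x(t)-x(0))w$ with $w=\dot v(0)$. Hence $w\in\mathcal U_{\gamma(t)}$ for small $|t|$, including $t=0$ by continuity. As $\eta$ varies, $w$ takes every value in $\mathcal U_p$. Using the geodesics with parameter $\varepsilon w$ and letting $\varepsilon\to0$, we obtain $w\in\mathcal U_{p\exp(tN_0)}$.

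Thus $\mathcal U_p$ is constant in all directions of $\mathcal E$. Since $\mathcal E$ is bracket generating, $\mathcal U_p$ equals a fixed subspace $U\ne0$. Then $\mathcal E=\mathbb RN_0\oplus U$ generates the Lie algebra of $N_U$, and $M$ is open in a coset $pN_U$.

*Step 4: $C$ is this coset.* By $(*)$ and analyticity, $C\subset pN_U$. Let $O\neq\emptyset$ be the interior of $C$ in the coset. For $q\in O$ and a line $L\subset U$, the set $C\cap qN_L$ is convex and has interior points in the Heisenberg coset $qN_L$. By (c), it equals $qN_L$.

So $ON_L$ is an open subset of the coset contained in $C$, which means that $ON_L=O$. The groups $N_L$ generate $N_U$, and therefore $C=pN_U$. ∎

## References

1. A. Agrachev, D. Barilari, U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*, Cambridge University Press, 2020.
2. A. Agrachev, D. Barilari, U. Boscain, On the Hausdorff volume in sub-Riemannian geometry, *Calc. Var. Partial Differential Equations* 43 (2012).
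3. A. Bravo-Doddoli, No periodic normal geodesics in $J^k(\mathbb R,\mathbb R^n)$, arXiv:2205.06156.
4. J. Cheeger, D. Gromoll, On the structure of complete manifolds of nonnegative curvature, *Ann. of Math.* 96 (1972).
5. K. Grove, Condition (C) for the energy integral on certain path spaces and applications to the theory of geodesics, *J. Differential Geom.* 8 (1973).
6. J. Hrdina, A. Návrat, L. Zalabová, On symmetries of a sub-Riemannian structure with growth vector $(4,7)$, arXiv:2102.07428.
7. E. Le Donne, G. P. Leonardi, R. Monti, D. Vittone, Extremal curves in nilpotent Lie groups, *Geom. Funct. Anal.* 23 (2013).
8. E. Le Donne, N. Paddeu, Escape from compact sets of normal curves in Carnot groups, arXiv:2304.03205.
9. H.-Q. Li, Y. Zhang, Sub-Riemannian geometry on some step-two Carnot groups, arXiv:2102.09860.
10. A. Montanari, D. Morbidelli, Sub-Riemannian cut time and cut locus in Reiter–Heisenberg groups, arXiv:2312.14771.
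11. R. Monti, M. Rickly, Geodetically convex sets in the Heisenberg group, *J. Convex Anal.* 12 (2005), 187–196.
12. O. Myasnichenko, Nilpotent $(3,6)$ sub-Riemannian problem, *J. Dynam. Control Systems* 8 (2002).
13. A. Návrat, L. Zalabová, Sub-Riemannian optimal synthesis for Carnot groups with the structure of a path geometry, arXiv:2404.01831.
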